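# ALL OR NOTHING IN PCA: OVERLAP BETWEEN PRE-TRAINING, TRAINING AND TEST INPUTS

Claude

*Autonomous unpublished manuscript*

## Abstract

A PCA encoder can be pre-trained on fresh inputs, or on inputs that its regression head later meets in training or testing. We ask which overlap between these sets is safe, and answer the question for Gaussian data. Suppose the pre-training set contains all training inputs and the test input. Then the prediction error is stochastically smaller than with a fresh pre-training set of the same size. This holds at finite sample sizes, for every covariance, every linear task and every encoder width up to the number of labels. In particular, PCA on $n$ training inputs and the query beats pre-training on $n+1$ additional unlabeled samples. Every other nonempty overlap can be worse than fresh pre-training by an unbounded factor. For an encoder that has not seen the query, we derive a dimension-free risk formula in spiked models. It shows that adding the training inputs to a large pre-training set helps when the effective number of features is below the number of labels, and hurts when it is above.

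## 1 Introduction

Pre-training sets often contain the inputs of the downstream task. This happens by accident in large corpora, and by design when PCA is applied to a whole data set before it is split. No labels are involved, so the overlap looks harmless.

PCA followed by linear regression is a natural model in which to examine this. Anonymous (n.d.) studies two versions of it: a supervised one, whose encoder is fitted to the training inputs, and a pre-trained one, whose encoder is fitted to an independent sample. That paper remarks that the training inputs could also serve for pre-training. Yet its Figure 6 shows that, with more features than samples, a fresh sample gives lower risk than the training sample of the same size. So the value of a pre-training input depends on whether it is used again.

We therefore ask: *which of the inputs that the regression head will meet should the encoder have seen?* Our contributions are the following.

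- **Full overlap is never worse.** At equal pre-training size, including all training and test inputs makes the test errors more concentrated around zero than including none (Theorem 1). No assumption on the spectrum or the task is needed. For squared loss we give the gain exactly.
- **Every partial overlap can fail.** Each other nonempty pattern loses by an unbounded factor on latent variable data with many features (Theorem 2).
- **The threshold $\gamma=1$ returns.** For an encoder that has not seen the query, we compute the risk at every overlap (Theorem 3). Take isotropic feature noise, $\gamma$ features per label and a large pre-training set. Then including all training inputs helps for $\gamma<1$ and hurts for $\gamma>1$, and the best fraction to include tends to $\min\{1,1/(2\gamma)\}$.

## 2 Related work

**PCA-regression** Xu & Hsu (2019) assume known eigenvectors. For the supervised model, Hucker & Wahl (2022) prove finite-sample bounds, Green & Romanov (2024) obtain exact proportional asymptotics for general spectra, and Kim et al. (2026) compare it with other spectral filters. Njaradi et al. (2026) obtain exact asymptotics for independent pre-training under a rank-one spike and compare them with the supervised model. We treat the overlap as the variable. To our knowledge, Theorem 1 is the first ordering of two such protocols that holds for all covariances, tasks and sample sizes.

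**Inflated scores** In high dimensions, PCA scores are larger on the fitted sample than on new data (Lee et al., 2010; Dey & Lee, 2019). Dicker & Foster (2013) identify and correct the resulting bias of supervised PCA-regression in a one-factor model at fixed sample size. Zhao (2026) extends this to growing samples and general tails, and separates the roles of the sum and the sum of squares of the tail eigenvalues. This known mechanism drives Theorems 2 and 3. In the proportional regime, the supervised and the one-spike independent cases of Theorem 3 are covered by Green & Romanov and by Njaradi et al., respectively. We add the classification of all overlaps, a formula without restriction on the aspect ratio, and the threshold.

**Preprocessing before splitting** Hornung et al. (2015) observe that PCA on a whole data set makes cross-validation optimistic. Moscovich & Rosset (2022) show that the bias caused by unsupervised preprocessing can have either sign. Their reference point is the risk of the same fitted model on new inputs, whereas ours is independent pre-training. Putting the query into a covariance matrix is also familiar from online ridge regression (Vovk, 2001).

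**Tools** Theorem 1 combines the Gaussian correlation inequality (Royen, 2014) with a conditional law obtained from the Jacobian of the SVD. Choi et al. (2017) use such conditional laws for rank testing under isotropic noise. Theorem 3 follows the resolvent approach to spiked models (Paul, 2007; Benaych-Georges & Nadakuditi, 2012).

## 3 Problem formulation

**Data generator** All samples are independent copies of
$$x\sim\mathcal N(0,C),\qquad y=\beta^\top x+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2),$$
with $\varepsilon$ independent of $x$ and $\sigma\ge0$. The covariance $C\in\mathbb R^{m\times m}$ has eigenvalues $s_1\ge\dots\ge s_m>0$. This covers every centered jointly Gaussian pair with invertible feature covariance, including the generators of Anonymous (n.d.).

**Model** The pre-training inputs are the rows of $X\in\mathbb R^{N\times m}$. Let $S=X^\top X$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenvectors $v_1,v_2,\dots$. The encoder is $V=[v_1,\dots,v_k]$. The head $\hat\theta$ is fitted by least squares to the features $V^\top x$ of $n$ labeled samples. Throughout, $1\le k<m$ and $k\le\min(n,N)$. We evaluate on $T$ test samples and collect the errors $y-\hat\theta^\top V^\top x$ in a vector $r\in\mathbb R^T$.

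The best linear head for a given encoder has risk $\sigma^2+b$, where
$$b=\beta^\top C_V\beta,\qquad C_V=C-CV(V^\top CV)^{-1}V^\top C .$$

**Overlap** In *pattern* $(j,t)$, exactly $j$ training inputs and $t$ test inputs are rows of $X$. They are chosen without looking at the data, and test labels are never used. We write $r_{j,t}$ for the error vector and, when $T=1$, $R_{j,t}=\mathbb E\,r_{j,t}^2$ for the risk. Three patterns have names:

- *disjoint pre-training* is $(0,0)$;
- the *supervised model* is $(n,0)$ with $N=n$;
- *full overlap* is $(n,T)$.

## 4 Analyzing full overlap

### 4.1 Theoretical analysis

We first describe the part of $X$ that PCA discards.

**Lemma 1.** *Let $k<\min(N,m)$. The matrix $X$ can be realized as*
$$X=U\Lambda^{1/2}V^\top+U_\perp WV_\perp^\top,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k),$$
*where $[V,V_\perp]$ is orthogonal and $[U,U_\perp]$ is Haar orthogonal and independent of $(V,V_\perp,\Lambda,W)$. Given $(V,V_\perp,\Lambda)$, the matrix $W\in\mathbb R^{(N-k)\times(m-k)}$ has density proportional to*
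$$e^{-\frac12\operatorname{Tr}(W\Omega W^\top)}\,\varphi(W),\qquad \varphi(W)=\mathbf 1\{\|W\|^2<\lambda_k\}\prod_{a\le k}\det\!\big(I-W^\top W/\lambda_a\big),\tag{1}$$
*where $\Omega=V_\perp^\top C^{-1}V_\perp$ and $\|\cdot\|$ is the operator norm. The function $\varphi$ is even, continuous and log-concave.*

Block inversion gives $C_V=V_\perp\Omega^{-1}V_\perp^\top$. The Gaussian factor in (1) therefore describes what remains of a fresh input after the best linear reconstruction from its features. The factor $\varphi$ records that PCA has selected the leading directions, and it pulls $W$ towards zero.

**Theorem 1.** *Let $N\ge n+T$. For all $C$, $\beta$ and $\sigma$, and every closed convex set $\mathcal B=-\mathcal B\subset\mathbb R^T$,*
$$P(r_{n,T}\in\mathcal B)\ \ge\ P(r_{0,0}\in\mathcal B).$$

Thus every norm of the test errors is stochastically smaller under full overlap. The theorem includes the interpolating head $k=n$, where the risks are infinite. For squared loss the gain is explicit.

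**Corollary 1.** *Let $T=1$ and $k+2\le n<N$. Then $R_{0,0}=\frac{n-1}{n-k-1}(\sigma^2+\mathbb Eb)$ and*
$$R_{0,0}-R_{n,1}=\frac{n-1}{n-k-1}\cdot\frac{2}{N-k}\;\mathbb E\sum_{a\le k<l}\frac{\lambda_l}{\lambda_a-\lambda_l}\big(v_l^\top C_V^{1/2}\beta\big)^2 .\tag{2}$$
*This is strictly positive whenever $\beta\ne0$.*

The proofs are in Appendix A. We note two consequences.

First, take $N=n+1$. Full overlap then needs no unlabeled sample: when a query arrives, one runs PCA on the training inputs together with the query, fits the head and predicts. This beats pre-training on $n+1$ additional inputs, whatever the covariance and the task.

Second, suppose PCA is applied to all $N$ inputs and only the head is cross-validated, with training folds of size $n$. The expected validation error is $R_{n,1}$. For $\beta\neq0$ it always understates the risk of the corresponding disjoint pipeline.

### 4.2 Worked example

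The gain can be arbitrarily large. Take $C=I_m$, $\sigma=0$, $\|\beta\|=1$ and $m=N=n+1\to\infty$, with $k/m\to1-\eta$ and $0<\eta<1$. Then $\mathbb Eb\to\eta$ and $R_{0,0}\to1$, which is the null risk.

The eigenvectors of $S$ are uniformly distributed and independent of its eigenvalues. Equation (7) below therefore gives
$$R_{n,1}\to\frac1{\eta^2}\int_0^{\bar s}s\,dF_1(s),\qquad F_1(\bar s)=\eta,$$
where $F_1$ is the Marčenko–Pastur law of ratio one. Its density near zero is asymptotic to $1/(\pi\sqrt s)$, so this limit is asymptotic to $\pi^2\eta/12$ as $\eta\to0$.

## 5 Analyzing partial overlap

From now on $T=1$, and we use coordinates in which $C$ is diagonal.

### 5.1 Theoretical analysis

**Fixed sample sizes** Fix $s_1,\dots,s_k>0$, $\nu>0$ and $\theta\in\mathbb R^k\setminus\{0\}$, and let
$$C=\operatorname{diag}\Big(s_1,\dots,s_k,\tfrac{\nu}{m-k}I_{m-k}\Big),\qquad \beta=(\theta,0),\qquad\sigma=0.\tag{3}$$
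Up to rotation and scale, this is the orthogonal latent variable generator of Anonymous (n.d.), with a fixed feature signal-to-noise ratio.

**Theorem 2.** *Fix $k\le n$, a pattern $(j,t)$ and $N\ge n+t$, and let $m\to\infty$ in (3). For the patterns $(0,0)$ and $(n,1)$, the error tends to zero in probability. For every other pattern it converges in distribution to an almost surely nonzero variable, and if $n\ge k+2$ then $R_{j,t}/R_{0,0}\to\infty$.*

The proof is in Appendix B. Theorems 1 and 2 together settle our question. For any sizes $k+2\le n<N$, a nonempty overlap pattern stays within a constant factor of disjoint pre-training on all Gaussian models **if and only if** it is full overlap. Omitting a single training input, or only the query, destroys the guarantee.

**Growing sample sizes** An encoder often has to be frozen before the query arrives, so that $t=0$. To quantify this case, put $f=j/n$ and, for $i\le k<l$,
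$$u_{il}=\frac{s_l}{s_i-s_l},\qquad \kappa_i=1+\frac1N\sum_{l>k}u_{il},\qquad q_i=\frac1N\sum_{l>k}u_{il}^2,\qquad \omega_i=\frac{f\kappa_i(\kappa_i-1)}{1-f+f\kappa_i^2}.$$

**Theorem 3.** *Fix $k$ and $\delta\in(0,1)$. Let $n,N\to\infty$, with either $j=0$ or $j\to\infty$. Let $m$, $C$, $\beta$ and $\sigma$ vary arbitrarily subject to*
$$\mathbb Ey^2=1,\qquad s_k\ge\delta s_1,\qquad s_{k+1}\le(1-\delta)s_k,\qquad q_k\le1-\delta .$$
*In pattern $(j,0)$, the risk conditional on the pre-training and training data is*
$$1-\sum_{i\le k}s_i\beta_i^2\,(1-q_i)(1-\omega_i^2)+o_P(1).\tag{4}$$
*Moreover, $R_{0,0}$ and, when $N>n$, $R_{n,1}$ both equal $1-\sum_{i\le k}s_i\beta_i^2(1-q_i)+o(1)$.*

The proof is in Appendix C. The factor $1-q_i$ is the signal retained by the encoder. On pre-training inputs the $i$th score is inflated by $\kappa_i$, so a head trained on them shrinks its $i$th coefficient by the fraction $\omega_i$.

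The last statement shows that Theorem 1 is sharp. Since $q_i$ is proportional to $1/N$, that theorem becomes false if the disjoint pipeline receives $(1+\epsilon)N$ inputs, for any fixed $\epsilon>0$.

**How many training inputs should be added?** Suppose we own $n_p$ unlabeled inputs and add $j$ training inputs, so that $N=n_p+j$. In the setting of Theorem 3, let $n_p/n\to\mu\in(0,\infty)$, $j/n\to f$ and
$$\frac1n\sum_lu_{il}\to L_i<\infty,\qquad\frac1n\sum_lu_{il}^2\to Q_i\in(0,\mu),\qquad s_i\beta_i^2\to a_i,$$
with the $a_i$ not all zero. Let $\mathcal R(f)$ be the limit of (4). Define the effective aspect ratios
$$\gamma_i=\frac{L_i^2}{Q_i},\qquad\bar\gamma=\frac{\sum_ia_iQ_i\gamma_i}{\sum_ia_iQ_i}.$$
If $m/n\to\gamma$, Cauchy–Schwarz gives $\gamma_i\le\gamma$, with equality when $s_{k+1}=\dots=s_m$.

**Corollary 2.**

1. *$\mathcal R(f)<\mathcal R(0)$ for all sufficiently small $f>0$.*
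2. *If all $\gamma_i\le1$, in particular if $m\le n$, then $\mathcal R(f)<\mathcal R(0)$ for every $f\in(0,1]$.*
3. *As $\mu\to\infty$, uniformly in $f\in[0,1]$,*
$$\mu^2\big(\mathcal R(f)-\mathcal R(0)\big)\to(\bar\gamma f^2-f)\sum_ia_iQ_i .$$
*Hence for large $\mu$, adding all training inputs helps if $\bar\gamma<1$ and hurts if $\bar\gamma>1$. Every minimizer of $\mathcal R$ tends to $\min\{1,1/(2\bar\gamma)\}$.*

*Proof.* In the limit, $\kappa_i=1+L_i/(\mu+f)$ and $q_i=Q_i/(\mu+f)$. Substituting in (4) gives
$$\mathcal R(f)-\mathcal R(0)=\sum_i\frac{a_iQ_if}{\mu(\mu+f)}\left[\gamma_i\cdot\frac{\mu(1-q_i)}{\mu+f}\cdot\frac{f\kappa_i^2}{(1-f+f\kappa_i^2)^2}-1\right].$$
The first fraction in the bracket is less than one. The second is at most one, because $1-f+f\kappa_i^2\ge\max\{1,f\kappa_i^2\}$, and it vanishes as $f\to0$. As $\mu\to\infty$, the two fractions tend uniformly to $1$ and $f$. ∎

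For isotropic feature noise the threshold is exactly $\gamma=1$, whatever the signal eigenvalues, the task and the label noise.

### 5.2 Worked examples

In both examples the tail eigenvalues equal one, $s_1=\dots=s_k$, $\sigma=0$, and $\beta$ lies in the span of the first $k$ coordinates. The numbers are evaluations of (4).

**Double descent in the overlap** Take $s_1=41$, $\gamma=20$ and $\mu=0.1$. Then $\mathcal R(0)=0.125$, $\mathcal R(0.1)\approx0.221$ and $\mathcal R(1)\approx0.108$. By Corollary 2 the risk first dips below $\mathcal R(0)$. So as training inputs are added to the pre-training set, the risk falls, rises and falls again.

**A vanishing overlap can remove all signal** Take $n_p=n$, $m\sim n\ell^4$ and $s_1=\ell^3$, with $\ell\to\infty$. Then $\kappa_i\asymp\ell$ and $q_i\asymp\ell^{-2}$, so the risk of disjoint pre-training tends to zero. If $j\to\infty$ and $f\ell^2\to\infty$, the risk in pattern $(j,0)$ tends to the null risk, even when $f\to0$. Under full overlap it tends to zero again.

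## 6 Conclusion

**Limitations** We assume Gaussian data, uncentered PCA and an unregularized head. Theorem 1 compares pre-training sets of equal size and does not assert that a larger set is always better. Full overlap requires refitting for each batch of queries. Theorem 3 needs a fixed width and separated leading eigenvalues. Part 3 of Corollary 2 takes $n\to\infty$ before $\mu\to\infty$.

**Full overlap** The advantage of a fresh pre-training sample disappears once the encoder is also shown the query. Full overlap is the only way of reusing inputs for which this holds universally.

**Partial overlap** For a frozen encoder, adding training inputs improves the subspace but miscalibrates the head. With abundant unlabeled data the two effects balance when the effective number of features equals the number of labels.

## References

Anonymous. No double descent in PCA: Training and pre-training in high dimensions. Manuscript under double-blind review, n.d.

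F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 111, 2012.

L. Breiman and D. Freedman. How many variables should be entered in a regression equation? *J. Amer. Statist. Assoc.*, 78, 1983.

Y. Choi, J. Taylor and R. Tibshirani. Selecting the number of principal components: Estimation of the true rank of a noisy matrix. *Ann. Statist.*, 45, 2017.

R. Dey and S. Lee. Asymptotic properties of principal component analysis and shrinkage-bias adjustment under the generalized spiked population model. *J. Multivariate Anal.*, 173, 2019.

L. Dicker and D. Foster. One-shot learning and big data with n = 2. *NeurIPS*, 2013.

A. Edelman and N. R. Rao. Random matrix theory. *Acta Numerica*, 14, 2005.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50, 1985.

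A. Green and E. Romanov. The high-dimensional asymptotics of principal component regression. arXiv:2405.11676, 2024.

R. Hornung et al. A measure of the impact of CV incompleteness on prediction error estimation with application to PCA and normalization. *BMC Med. Res. Methodol.*, 15, 2015.

L. Hucker and M. Wahl. A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959, 2022.

J. Kim, H. Fu, P. Bartlett, J. D. Lee and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

S. Lee, F. Zou and F. A. Wright. Convergence and prediction of principal component scores in high-dimensional settings. *Ann. Statist.*, 38, 2010.

A. Moscovich and S. Rosset. On the cross-validation bias due to unsupervised preprocessing. *J. R. Stat. Soc. B*, 84, 2022.

V. Njaradi, C. Dominé, R. Swanson, M. Mondelli and A. Saxe. Optimal representation size: High-dimensional analysis of pretraining and linear probing. arXiv:2605.20105, 2026.

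D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica*, 17, 2007.

T. Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East J. Theor. Stat.*, 48, 2014.

V. Vovk. Competitive on-line statistics. *Int. Stat. Rev.*, 69, 2001.

J. Xu and D. Hsu. On the number of variables to use in principal component regression. *NeurIPS*, 2019.

P. Zhao. De-floored principal component regression: When rank selection alone is insufficient for prediction. arXiv:2607.16638, 2026.

## A Proofs for full overlap

### A.1 Proof of Lemma 1

Write $X=O_1\Sigma O_2^\top$, where $\Sigma$ is rectangular diagonal with ordered singular values $\varsigma_1>\dots>\varsigma_p$ and $p=\min(N,m)$. In these coordinates Lebesgue measure is proportional to
$$\prod_{a<l}(\varsigma_a^2-\varsigma_l^2)\prod_a\varsigma_a^{|N-m|}\;d\varsigma\,dO_1\,dO_2,$$
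with Haar measures $dO_1$ and $dO_2$ (Edelman & Rao, 2005).

By Haar invariance we may replace $O_i$ by $O_i\operatorname{diag}(I_k,O_i')$ and average over Haar matrices $O_1'$ and $O_2'$. Let $\Sigma'$ be the lower right block of $\Sigma$, and apply the same formula in reverse to $W=O_1'\Sigma'O_2'^\top$. The dimensions of $W$ also differ by $|N-m|$, so the factors involving only indices above $k$ combine into $dW$. The ordering constraint and the mixed factors equal
$$\mathbf 1\{\|W\|<\varsigma_k\}\prod_{a\le k<l\le p}(\varsigma_a^2-\varsigma_l^2)=\varphi(W)\prod_{a\le k}\lambda_a^{p-k}.$$
All remaining factors depend only on $\Lambda$.

With $O_1=[U,U_\perp]$ and $O_2=[V,V_\perp]$, the exponent of the Gaussian density splits as
$$\operatorname{Tr}(XC^{-1}X^\top)=\operatorname{Tr}(\Lambda V^\top C^{-1}V)+\operatorname{Tr}(W\Omega W^\top).$$
It does not involve $O_1$. This proves the independence and (1).

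Finally,
$$\det(I-W^\top W/\lambda_a)=\det\begin{pmatrix}I&W/\sqrt{\lambda_a}\\W^\top/\sqrt{\lambda_a}&I\end{pmatrix}.$$
The matrix on the right is affine in $W$ and positive definite on the convex set $\{\|W\|^2<\lambda_k\}$. Concavity of $\log\det$ shows that $\varphi$ is log-concave. It is clearly even. It is continuous because the factor $a=k$ vanishes on the boundary of that set. ∎

### A.2 Proof of Theorem 1

Let $F\in\mathbb R^{(n+T)\times k}$ be a feature matrix with training block $F_{\rm tr}$ of rank $k$ and test block $F_{\rm te}$. Put
$$\Xi(F)=[-F_{\rm te}F_{\rm tr}^+,\ I_T].$$
If $\mathbf y$ stacks the training and test labels, the error vector is $\Xi(F)\mathbf y$. We have
$$\Xi(F)F=0,\qquad\Xi(FM)=\Xi(F)\quad\text{for invertible }M.$$
All training blocks below have rank $k$ almost surely.

**Disjoint pre-training.** Condition on $X$. Then $F=G(V^\top CV)^{1/2}$ for a standard Gaussian matrix $G$. Gaussian regression gives $\mathbf y=F\theta^*+\sqrt{\sigma^2+b}\,g$, where $\theta^*$ is the best head and $g$ is standard Gaussian and independent of $G$. Hence
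$$r_{0,0}\overset d=\sqrt{\sigma^2+b}\;\Xi(G)g,\qquad V,\ G,\ g\text{ independent}.\tag{5}$$

**Full overlap.** Let $J\in\mathbb R^{(n+T)\times N}$ select the training and test rows of $X$. Then $F=JU\Lambda^{1/2}$. With $\Xi=\Xi(JU)$, Lemma 1 gives
$$r_{n,T}=\Xi\,\big(JU_\perp WV_\perp^\top\beta+\boldsymbol\varepsilon\big).\tag{6}$$

Condition on $(U,U_\perp,V,V_\perp,\Lambda)$. Then (6) is linear in $(W,\boldsymbol\varepsilon)$, so $\mathcal E=\{r_{n,T}\in\mathcal B\}$ is a closed symmetric convex set in these variables. Let $\mathcal G$ be the centered Gaussian law under which the rows of $W$ are independent $\mathcal N(0,\Omega^{-1})$ vectors and $\boldsymbol\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $W$. By Lemma 1, the conditional probability of $\mathcal E$ is $\int_{\mathcal E}\varphi\,d\mathcal G\big/\int\varphi\,d\mathcal G$.

The Gaussian correlation inequality (Royen, 2014) states that $\mathcal G(\mathcal E\cap\mathcal E')\ge\mathcal G(\mathcal E)\mathcal G(\mathcal E')$ for every centered Gaussian measure and all closed symmetric convex sets $\mathcal E,\mathcal E'$. By Lemma 1, each set $\{\varphi\ge u\}$ with $u>0$ is of this kind. Integrating over $u$ gives
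$$\frac{\int_{\mathcal E}\varphi\,d\mathcal G}{\int\varphi\,d\mathcal G}\ \ge\ \mathcal G(\mathcal E).$$

Under $\mathcal G$ we have $WV_\perp^\top\beta\sim\mathcal N(0,bI_{N-k})$. So (6) is centered Gaussian with covariance
$$\Xi\big(b\,J(I-UU^\top)J^\top+\sigma^2I\big)\Xi^\top=(\sigma^2+b)\,\Xi\Xi^\top,$$
where we used $\Xi JU=0$ and $JJ^\top=I$.

Finally, $U$ is independent of $V$ and has the law of $G_N(G_N^\top G_N)^{-1/2}$ for a standard Gaussian $G_N\in\mathbb R^{N\times k}$. Therefore $\Xi(JU)\overset d=\Xi(JG_N)\overset d=\Xi(G)$. By (5), the average of $\mathcal G(\mathcal E)$ over the conditioning variables is $P(r_{0,0}\in\mathcal B)$. ∎

### A.3 Proof of Corollary 1

The inverse Wishart mean gives $\mathbb E\|\Xi(G)\|^2=1+k/(n-k-1)$. With (5), this is the classical formula for $R_{0,0}$ (Breiman & Freedman, 1983).

The density (1) is invariant under left rotations of $W$. Given $(V,V_\perp,\Lambda)$, the vector $WV_\perp^\top\beta$ is therefore centered, with covariance a multiple of the identity. Using (6) and $\Xi JU=0$ again,
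$$R_{n,1}=\frac{n-1}{n-k-1}\big(\sigma^2+\mathbb E\hat b\big),\qquad\hat b=\frac{\|WV_\perp^\top\beta\|^2}{N-k}=\frac{\sum_{l>k}\lambda_l(v_l^\top\beta)^2}{N-k}.\tag{7}$$

Let $\mathbb E'$ denote expectation under (1), and put $M=\sum_{a\le k}W^\top W(\lambda_aI-W^\top W)^{-1}$. The function $\varphi$ is Lipschitz with compact support, and $W^\top\nabla\log\varphi=-2M$ where $\varphi>0$. Integration by parts gives
$$\mathbb E'[W^\top W]\,\Omega=(N-k)I-2\,\mathbb E'M .$$
The density (1) is also invariant under right multiplication by the reflection in any eigenvector of $\Omega$. Hence $\mathbb E'M$ commutes with $\Omega$, and
$$\Omega^{-1}-\frac{\mathbb E'[W^\top W]}{N-k}=\frac2{N-k}\,\Omega^{-1/2}\,\mathbb E'[M]\,\Omega^{-1/2}.$$
Evaluate both quadratic forms at $V_\perp^\top\beta$. The eigenpairs of $W^\top W$ are $(\lambda_l,V_\perp^\top v_l)$ for $l>k$, which yields (2).

Since $W$ has a density, $\mathbb E'M$ is positive definite. Since $[V,V_\perp]$ has a density with respect to Haar measure, $V_\perp^\top\beta\ne0$ almost surely when $\beta\neq0$. This proves strict positivity. ∎

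## B Proof of Theorem 2

Write each input as $x=(\xi,\zeta)$ with $\xi\in\mathbb R^k$, and correspondingly $X=[Y,Z]$. We may use the same vectors $\xi$ for all $m$. All limits below are in probability.

**Limiting features.** By the law of large numbers, $ZZ^\top\to\nu I_N$, and $Z\zeta\to0$ for every input that is not a row of $X$. Thus $XX^\top\to YY^\top+\nu I$. The projector $P$ onto the $k$ leading eigenvectors of $XX^\top$ therefore tends to the projector onto the columns of $Y$.

With probability tending to one, the columns of $H=X^\top PY(Y^\top Y)^{-1}$ form a basis of the encoder space. Least squares predictions do not depend on the basis, so we use the features $H^\top x=(Y^\top Y)^{-1}Y^\top PXx$. We have $Xx\to Y\xi$ for a fresh input, and $Xx\to Y\xi+\nu e_i$ for row $i$ of $X$. Hence
$$H^\top x\to\xi\ \text{ for fresh inputs},\qquad H^\top x\to M\xi\ \text{ for rows of }X,\qquad M=I+\nu(Y^\top Y)^{-1}.$$

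**Limiting errors.** Let $G_1$ and $G_0$ be the sums of $\xi\xi^\top$ over the shared and the fresh training inputs, respectively. The matrix $G=MG_1M+G_0$ is almost surely invertible, since $G_1$ has rank $\min(j,k)$ and the $n-j$ fresh vectors are independent of $Y$. The head tends to $G^{-1}(MG_1+G_0)\theta$. With $\xi_0$ the latent part of the query,
$$r_{j,0}\to\xi_0^\top G^{-1}MG_1(M-I)\theta,\qquad r_{j,1}\to\xi_0^\top MG^{-1}G_0(M^{-1}-I)\theta .$$
These limits vanish for $(0,0)$ and $(n,1)$.

For every other pattern, the limit is a rational function of the vectors $\xi$. It is almost surely nonzero provided it is nonzero at one point. Take an orthonormal basis of $\mathbb R^k$ whose first vector is $\theta/\|\theta\|$, and choose every $\xi$ from this basis as follows.

- The training vectors cover the basis.
- The first basis vector is given to the query and to one training input, which is shared if $t=0$ and fresh if $t=1$.
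- The $N-j-t\ge n-j$ remaining rows of $Y$ include copies of the fresh training vectors.

In this basis all the matrices are diagonal, $Y^\top Y$ and $G$ are invertible, and $M_{11}>1$. The $(1,1)$ entry of $G_1$ is positive if $t=0$, and that of $G_0$ is positive if $t=1$. So the limit is nonzero at this point.

**Risks.** For these patterns Fatou's lemma gives $\liminf R_{j,t}>0$. By (5), $r_{0,0}\to0$ implies $b\to0$. Since $b\le\beta^\top C\beta$, which does not depend on $m$, we get $\mathbb Eb\to0$. For $n\ge k+2$ it follows that $R_{0,0}=\frac{n-1}{n-k-1}\mathbb Eb\to0$. ∎

## C Proof of Theorem 3

Rescale so that $s_k=1$. Sums over $l$ run over $l>k$, and $N^{-1}\sum_ls_l^2\le q_k\le1$. Write $X=[Y,Z]$, where $Y$ has columns $Y_1,\dots,Y_k$ and $Z$ has columns $\sqrt{s_l}\,g_l$ with $g_l$ standard Gaussian. Let $C_>=\operatorname{diag}(s_l)_{l>k}$, let $\beta_>$ be the corresponding part of $\beta$, and put
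$$A=\frac{ZZ^\top}N,\qquad B=\frac{ZC_>Z^\top}N,\qquad\tau=\frac1N\sum_ls_l,\qquad\psi(w)=w+\tau+\frac1N\sum_l\frac{s_l^2}{w-s_l}.$$
Then $\psi(s_i)=\kappa_is_i$ and $\psi'(s_i)=1-q_i$.

By the assumptions we can fix $1-\delta<w_0<w_1<w_2<1$, depending only on $\delta$, such that $N^{-1}\sum_ls_l^2/(w_0-s_l)^2\le1-\delta/2$. For $\operatorname{Re}w\ge w_0$ this implies
$$|\psi'(w)-1|\le1-\delta/2,\qquad|\operatorname{Im}\psi(w)|\ge(\delta/2)\,|\operatorname{Im}w|.\tag{8}$$

### C.1 The largest eigenvalue of $A$

We use the standard Gaussian comparison (Gordon, 1985). Let $g_0$, $g$ and $h$ be an independent standard Gaussian scalar and vectors. For unit vectors $u,v$, consider
$$u^\top Zv+g_0\|C_>^{1/2}v\|\qquad\text{and}\qquad\|C_>^{1/2}v\|\,g^\top u+h^\top C_>^{1/2}v .$$
These processes have equal variances, and the first has the larger covariances. By Slepian's inequality, its supremum is stochastically smaller than the supremum $\Theta$ of the second. Restricting to $g_0\ge0$ gives $P(\|Z\|>c)\le2P(\Theta>c)$ for all $c$.

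Since $v^\top C_>v+v^\top(w_0I-C_>)v=w_0$, Cauchy–Schwarz gives
$$\Theta^2\le w_0\Big(\|g\|^2+\sum_l\frac{s_lh_l^2}{w_0-s_l}\Big).$$
The right side has mean $N\psi(w_0)$ and variance at most $4N$. By (8), the event $\mathcal A=\{\|A\|\le\psi(w_1)\}$ has probability tending to one.

On the half-plane $\mathbb H=\{\operatorname{Re}w>w_2\}$, (8) also gives $\operatorname{Re}\psi(w)\ge\psi(w_2)-2|\operatorname{Im}w|$. Together with the bound on the imaginary part, this keeps $\psi(w)$ at distance at least $c(\delta)>0$ from $(-\infty,\psi(w_1)]$. So on $\mathcal A$ the resolvent
$$\mathsf R(w)=(\psi(w)I-A)^{-1}$$
is analytic and uniformly bounded on $\mathbb H$. The same holds for the resolvent $\mathsf R^{(l)}(w)$ with column $l$ of $Z$ removed.

### C.2 Resolvent traces

Fix $w\in\mathbb H$ with $\operatorname{Im}w>10$, and put $z=\psi(w)$. Then $\operatorname{Im}z>9$, so both resolvents have norm at most $1/9$, also outside $\mathcal A$. Let
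$$\Gamma=\operatorname{Tr}\mathsf R/N,\qquad\bar\Gamma=\mathbb E\Gamma,\qquad\Gamma_l=g_l^\top\mathsf R^{(l)}g_l/N .$$
The resolvent identity gives $|\operatorname{Tr}\mathsf R-\operatorname{Tr}\mathsf R^{(l)}|\le s_l\|g_l\|^2/N$. By the Efron–Stein inequality, $\operatorname{Var}\Gamma=O(1/N)$. Hence, uniformly in $l$,
$$\mathbb E\Gamma_l=\bar\Gamma+O(s_l/N),\qquad\mathbb E|\Gamma_l-\bar\Gamma|^2=O(1/N).$$

Applying the Sherman–Morrison formula to $z\mathsf R-I=A\mathsf R$ yields
$$z\Gamma-1=\frac1N\sum_l\Big(s_l\Gamma_l+\frac{s_l^2\Gamma_l^2}{1-s_l\Gamma_l}\Big).$$
Both $\Gamma_l$ and $(1-s_l\Gamma_l)^{-1}=1+s_lg_l^\top\mathsf Rg_l/N$ are bounded in modulus by $1+\|g_l\|^2/N$. Taking expectations and using Cauchy–Schwarz,
$$(z-\tau)\bar\Gamma=1+\chi(\bar\Gamma)+O(N^{-1/2}),\qquad\chi(v)=\frac1N\sum_l\frac{s_l^2v^2}{1-s_lv}.$$
The number $1/w$ solves this equation with no error term. On the disc $|v|\le1/9$ we have $|\chi'|<1$, while $|z-\tau|>9$. Therefore $\Gamma=1/w+o_P(1)$.

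On $\mathcal A$, the function $\operatorname{Tr}\mathsf R(w)/N-1/w$ is analytic and uniformly bounded on $\mathbb H$. It tends to zero in probability at each point of an open subset. By Vitali's theorem, applied along almost surely convergent subsequences, this function and its derivative tend to zero in probability uniformly on $[1,1/\delta]$. With $\mathsf R_i=\mathsf R(s_i)$, this gives the first two relations in
$$\frac{\operatorname{Tr}\mathsf R_i}N=\frac1{s_i}+o_P(1),\qquad\frac{\operatorname{Tr}\mathsf R_i^2}N=\frac1{s_i^2(1-q_i)}+o_P(1),\qquad\frac{\operatorname{Tr}(\mathsf R_iB\mathsf R_i)}N=\frac{q_i}{1-q_i}+o_P(1).\tag{9}$$

For the third, the left side equals $N^{-1}\sum_ls_l^2\,\|\mathsf R_ig_l\|^2/N$. By Sherman–Morrison and the independence of $g_l$ and $\mathsf R_i^{(l)}$,
$$\frac{\|\mathsf R_ig_l\|^2}N=\frac{g_l^\top(\mathsf R_i^{(l)})^2g_l/N}{\big(1-s_lg_l^\top\mathsf R_i^{(l)}g_l/N\big)^2}=\frac1{(1-q_i)(s_i-s_l)^2}+o_P(1),$$
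with error probabilities uniform in $l$. On $\mathcal A$ the left side is at most a constant times $\|g_l\|^2/N$. So the error, restricted to $\mathcal A$, tends to zero in $L^1$ uniformly in $l$. Summing with the weights $s_l^2/N$ completes (9).

### C.3 A basis of the encoder space

Put $d_i=\mathsf R_iY_i$. The comparison in C.1, applied to $ZC_>^{1/2}$, gives $\mathbb E\|ZC_>^{1/2}\|\le\sqrt N+(\sum_ls_l^2)^{1/2}\le2\sqrt N$. Hence $\|B\|=O_P(1)$ and $\|XC^{1/2}\|=O_P(\sqrt N)$.

Since $Y$ is independent of $Z$, concentration of Gaussian quadratic forms and (9) give, up to $o_P(1)$,
$$\frac{Y^\top d_i}N=e_i,\qquad\frac{d_i^\top d_{i'}}N=\frac{\mathbf 1\{i=i'\}}{s_i(1-q_i)},\qquad\frac{d_i^\top Bd_{i'}}N=\mathbf 1\{i=i'\}\frac{s_iq_i}{1-q_i}.\tag{10}$$
Also $d_i^\top v/N=o_P(1)$ for $v=Z\beta_>$ and $v=ZC_>\beta_>$. Both vectors are independent of $Y$ and have norm $O_P(\sqrt N)$.

From $XX^\top/N=A+YY^\top/N$ we obtain
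$$\big(XX^\top/N-\kappa_is_iI\big)d_i=Y\big(Y^\top d_i/N-e_i\big)=o_P(\sqrt N).$$
On $\mathcal A$, the $(k+1)$st eigenvalue of $XX^\top/N$ is at most $\|A\|\le\kappa_is_i-c(\delta)$. So the projector $P$ onto its $k$ leading eigenvectors satisfies $Pd_i=d_i+o_P(\sqrt N)$.

The vectors $h_i=X^\top Pd_i/N$ lie in the encoder space, and
$$Xh_i=\kappa_is_i\big(d_i+o_P(\sqrt N)\big),\qquad C^{1/2}h_i=C^{1/2}X^\top d_i/N+o_P(1).$$
Define
$$H=[h_1,\dots,h_k],\qquad K=\operatorname{diag}(\kappa_i),\qquad D=\operatorname{diag}\big(s_i/(1-q_i)\big),\qquad p=(s_i\beta_i)_{i\le k}.$$
Then (10) yields
$$\begin{aligned}H^\top CH&=D+o_P(1),&H^\top C\beta&=p+o_P(1),\\H^\top SH/N&=K\big(D+o_P(1)\big)K,&H^\top S\beta/N&=K\big(p+o_P(1)\big).\end{aligned}\tag{11}$$
Here $I\preceq D\preceq\delta^{-2}I$ and $p$ is bounded. In particular, the columns of $H$ form a basis of the encoder space with probability tending to one.

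### C.4 The regression head

Replacing $X$ by $OX$, with $O$ an independent Haar matrix, changes neither the law of $X$ nor $H$ and $S$. For a uniform unit vector in $\mathbb R^N$, the sum of $j$ squared coordinates has mean $j/N$ and variance at most $2j/N^2$. By polarization, for $a,a'\in\{h_1,\dots,h_k,\beta\}$,
$$\sum_{x\text{ shared}}(x^\top a)(x^\top a')=\frac jN\,a^\top Sa'+O_P(\sqrt j)\,\frac{(a^\top Sa\cdot a'^\top Sa')^{1/2}}N .$$
The fresh inputs and the label noise are independent of $X$, so Chebyshev's inequality applies to them conditionally on $X$.

Put $\Delta=\big((1-f)I+fK^2\big)^{1/2}$, so that $\Delta\succeq I$ and $\Delta\succeq\sqrt f\,K$. Since $j=0$ or $j\to\infty$, the normal equations in the basis $H$, divided by $n$, become
$$\Delta\big(D+o_P(1)\big)\Delta\,\hat\theta=\big((1-f)I+fK\big)p+\Delta\,o_P(1).$$
By Jensen's inequality, $(1-f)I+fK\preceq\Delta$. Solving gives
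$$\hat\theta_i=\frac{1-f+f\kappa_i}{1-f+f\kappa_i^2}\cdot\frac{p_i}{D_{ii}}+o_P(1)=(1-\omega_i)\frac{p_i}{D_{ii}}+o_P(1).$$
The conditional risk is $1-2\hat\theta^\top H^\top C\beta+\hat\theta^\top H^\top CH\hat\theta$. Since $p_i^2/D_{ii}=s_i\beta_i^2(1-q_i)$, (11) gives (4).

For the last statement, note that
$$b=\min_\theta\|C^{1/2}(\beta-H\theta)\|^2,\qquad\hat b=\min_\theta\frac{\|X(\beta-H\theta)\|^2}{N-k}.$$
By (11), both equal $\beta^\top C\beta-p^\top D^{-1}p+o_P(1)$. They are uniformly integrable, since $b\le1$ and $\hat b\le\|X\beta\|^2/(N-k)$. The claim follows from (5) and (7). ∎
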